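# Approximating Responsibility Measures for UCQ-Rewritable Ontology-Mediated Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighted sums of minimal supports (WSMS) score each assertion of an ABox by its contribution to a query answer. Computing them exactly is hard already for acyclic queries whose atoms interact, and the known tractability results restrict such interactions. We ask how much harder it is to *approximate* a score than to answer the query. For every UCQ-rewritable ontology-mediated query and every positive weight that depends only on the size of a support, we obtain a randomised $(1\pm\varepsilon)$-approximation of the score of an assertion from a number of entailment checks that is polylogarithmic in the data. For DL-Lite$_{\mathcal R}$ with acyclic queries this takes near-linear time in the data, with arbitrary interactions. We then classify weights $w(j,n)$ that depend on both the size $j$ of the support and the size $n$ of the ABox. For non-increasing weights satisfying mild regularity conditions, and assuming a randomised, non-uniform form of $\mathsf{FPT}\neq\mathsf{W}[1]$, one polynomial exponent suffices for all acyclic queries if and only if doubling the size of a large support divides its weight by at most a fixed power of $n$. For the weights $j^{-s\lceil\log n\rceil}$, the best exponent is $\Theta(s)$ under randomised Gap-ETH.

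## 1 Introduction

A responsibility measure explains a query answer by giving every fact a score. The drastic Shapley value (Livshits et al. 2021) is #P-hard to compute for simple fixed queries. Bienvenu, Figueira, and Lafourcade (2025a) therefore proposed *weighted sums of minimal supports* (WSMS), in which a fact collects a weight from each minimal support containing it. The main instance, the MS-Shapley value, gives weight $1/j$ to a support of size $j$.

The same authors (2025b) studied WSMS for ontology-mediated queries (OMQs). For a UCQ-rewritable OMQ the scores can be computed in polynomial time in the data, but the degree of the polynomial grows with the query. Their tractability result in combined complexity covers DL-Lite OMQs of bounded treewidth that are *interaction-free*, meaning that no assertion can serve the query in two ways. Without such a restriction, they prove #P-hardness already for unions of acyclic self-join free queries. Later work (2026) bounds the *interaction width* to decide efficiently whether a score is non-zero. The weight function plays almost no part in these results, since exact computation is reduced to and from counting minimal supports.

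Scores are used to compare facts, and a small relative error is usually acceptable for this purpose. This suggests a question which, to our knowledge, has not been considered: *how much harder is it to approximate a WSMS score than to answer the query?* It turns out that the two ingredients exchange roles. Interactions no longer affect the degree of the polynomial, while the weight function does.

### Contributions

Our main result reduces approximation to query answering (Theorem 3). Take any UCQ-rewritable OMQ and any positive weight that depends only on the size of the support. The score of an assertion in an ABox of size $n$ can then be approximated with $\varepsilon^{-2}\operatorname{polylog}n$ entailment checks, each followed by near-linear work. The hidden constants and the power of the logarithm depend on the OMQ. The reasoner is used as a black box, and no rewriting is computed.

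For such weights, this gives near-linear time for DL-Lite$_{\mathcal R}$ OMQs with acyclic queries (Corollary 9). It also shows that a class of DL-Lite$_{\mathcal R}$ OMQs has a fixed-parameter approximation scheme exactly when its evaluation problem is fixed-parameter tractable by a randomised algorithm (Corollary 10). Dependence on the OMQ cannot be made polynomial unless $\mathsf{NP}\subseteq\mathsf{BPP}$, because deciding whether a score is non-zero is NP-hard for chain queries (Bienvenu, Figueira, and Lafourcade 2026, Theorem 4.2).

The definition of WSMS also allows weights that depend on $n$. We classify those that are non-increasing, quickly computable and regular in the sense of Section 3 (Theorem 12). The criterion is a *doubling condition*: $w(j,n)/w(2j,n)$ must be bounded by a fixed power of $n$ for all large $j$. For instance, $j^{-\lceil\log n\rceil}$ is tractable, although no fixed power of $n$ bounds the ratios between all of its weights. The weight $n^{-\lceil\sqrt j\rceil}$ is intractable under a standard hypothesis on the clique problem.

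Under the same hypothesis, the main result extends neither to exact computation nor to rewritings with inequalities (Propositions 16 and 17).

The closest algorithmic work approximates the number of *answers* to a conjunctive query (Arenas et al. 2021; Focke et al. 2022). Like Focke et al., we combine colour-coding (Alon, Yuster, and Zwick 1995) with the hyperedge-counting theorem of Dell, Lapinskas, and Meeks (2022). Their results do not apply directly, since minimal supports have varying sizes and are not the answers of the query. Our contributions are the oracle of Lemma 5 and the hypergraphs of Section 4.3, which deal with minimality and with the weights.

### Organization

Sections 2 and 3 fix the terminology. Section 4 proves the reduction to query answering, and Section 5 classifies the weight functions. Section 6 treats exact scores and functional roles. Section 7 concludes.

## 2 Preliminaries

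### Ontology-Mediated Queries

An *ABox* $\mathcal A$ is a finite set of assertions $A(c)$ and $r(c,d)$. An *OMQ* $Q=(\mathcal T,q)$ consists of a TBox and a Boolean conjunctive query (CQ) or union of CQs (UCQ), possibly mentioning individuals. We write $\mathcal A\models Q$ if every model of $\mathcal A$ and $\mathcal T$ satisfies $q$. Every OMQ comes with a finite signature for its ABoxes, which counts towards its size $|Q|$. We assume $\emptyset\not\models Q$, as otherwise all scores are zero. For DL-Lite$_{\mathcal R}$ and DL-Lite$_{\mathcal F}$, see (Calvanese et al. 2007).

A CQ is *acyclic* if its underlying undirected graph is a forest, and *tree-shaped* if that graph is a tree. The acyclicity and treewidth of a UCQ refer to its disjuncts.

### Supports and Rewritings

A *support* is an ABox $S$ with $S\models Q$. It is *minimal* if no proper subset is a support. We write $\mathsf{MS}_Q(\mathcal A)$ for the set of minimal supports contained in $\mathcal A$.

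We call $Q$ *$k$-rewritable* if it is equivalent, over all ABoxes, to a UCQ without inequalities whose disjuncts have at most $k$ atoms and mention only individuals of $Q$. We use two consequences.

- **(P1)** Every minimal support has at most $k$ assertions.
- **(P2)** If $S\models Q$ and $h$ is a map on individuals that fixes those of $Q$, then every ABox containing $h(S)$ entails $Q$.

An OMQ in $(\text{DL-Lite}_{\mathcal R},\mathsf{UCQ})$ whose disjuncts have at most $\ell$ atoms is $\max(\ell,2)$-rewritable (Calvanese et al. 2007). The $2$ accounts for inconsistent ABoxes.

### Complexity

Throughout, $n=|\mathcal A|\ge2$, logarithms are binary, and $\tilde O(x)$ means $x\log^{O(1)}x$. The letter $f$ denotes a computable function that may change between occurrences. An *$\varepsilon$-approximation* of $Z$ is a random number that lies within $\varepsilon Z$ of $Z$ with probability at least $2/3$. An *FPTRAS* computes one in time $f(|Q|)\operatorname{poly}(n,1/\varepsilon)$.

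A *colourful oracle* for a $j$-uniform hypergraph $H$ takes disjoint vertex sets $X_1,\dots,X_j$ and reports whether some edge has one vertex in each. Let $e(H)$ be the number of edges.

**Theorem 1** (Dell, Lapinskas, and Meeks 2022). *There is a randomised algorithm that, given $\eta,\delta\in(0,1)$ and a colourful oracle for a $j$-uniform hypergraph $H$ on $n$ vertices, returns a number within $\eta\,e(H)$ of $e(H)$ with probability at least $1-\delta$. It makes $K=\log(1/\delta)\,\eta^{-2}(j\log n)^{O(j)}$ oracle calls and takes time $O(Kn)$.*

Our lower bounds use two hypotheses about bounded-error randomised algorithms.

- **Clique hypothesis.** There is no constant $c$ such that, for every $t$, the existence of a $t$-clique in a $\nu$-vertex graph can be decided in time $O(\nu^c)$. This non-uniform, randomised form of $\mathsf{FPT}\ne\mathsf W[1]$ follows from randomised ETH (Chen et al. 2006).
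- **Gap-ETH.** There are $\kappa,\gamma_0\in(0,1)$ and $\Delta\in\mathbb N$ such that the following cannot be done in time $O(2^{\kappa m})$. Given a 3-CNF with $m$ clauses in which each variable occurs at most $\Delta$ times, distinguish the case where it is satisfiable from the case where every assignment falsifies at least $\gamma_0m$ clauses. This is the hypothesis of Dinur (2016) and Manurangsi and Raghavendra (2017), after the degree reduction of Papadimitriou and Yannakakis (1991).

## 3 Responsibility Measures and Their Weights

A *weight function* assigns a positive rational $w(j,n)$ to a support size $j$ and an ABox size $n$. We assume that $w(j,n)$ is computable in time $f(j)\,\tilde O(n)$. For $Y\subseteq\mathcal A$, let

$$Z_Y=\sum_{S\in\mathsf{MS}_Q(\mathcal A),\ S\cap Y\neq\emptyset}w(|S|,n).$$

The WSMS *score* of an assertion $\alpha$ is $Z_{\{\alpha\}}$. For $w\equiv1$, the total $Z_{\mathcal A}$ is the number of minimal supports.

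We call $w$ *size-only* if it does not depend on $n$. It is *non-increasing* if $w(j,n)\ge w(j+1,n)$ always holds, so that smaller supports count at least as much as larger ones. A non-increasing $w$ is *regular* if the *doubling exponent*

$$d_j(w)=\lim_{n\to\infty}\frac{\log\big(w(j,n)/w(2j,n)\big)}{\log n}$$

exists in $[0,\infty]$ for every $j\ge1$. We then put $d(w)=\limsup_j d_j(w)$.

**Example 2.** The following weights are non-increasing and regular. Here $s$ is a positive integer.

| $w(j,n)$ | $d_j(w)$ | $d(w)$ |
|---|---|---|
| $1/j$ (MS-Shapley) | $0$ | $0$ |
| $2^{-j\lceil\sqrt{\log n}\rceil}$ | $0$ | $0$ |
| $j^{-s\lceil\log n\rceil}$ | $s$ | $s$ |
| $n^{-\lceil\sqrt j\rceil}$ | $\lceil\sqrt{2j}\rceil-\lceil\sqrt j\rceil$ | $\infty$ |
| $2^{-jn}$ | $\infty$ | $\infty$ |

## 4 From Query Answering to Approximation

### 4.1 Theorem Statement and Proof Idea

Fix a $k$-rewritable OMQ $Q$, an ABox $\mathcal A$ and a set $Y\subseteq\mathcal A$. Abbreviate $w_j=w(j,n)$. For a threshold $\tau\ge1$, let $\rho$ be the least positive integer such that

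$$w_j\le\rho\,w_{j'}\qquad\text{whenever }\ \tau<j\le j'\le\min(2j,k).\tag{1}$$

Supports of size at most $\tau$ will be counted by brute force. For a size-only weight we take $\tau=1$, and $\rho$ then depends only on $w$ and $k$.

**Theorem 3.** *Let $w$ be a weight function. There is a randomised algorithm that, given $k$, a $k$-rewritable OMQ $Q$, sets $Y\subseteq\mathcal A$, a threshold $\tau\ge1$ and $\varepsilon\in(0,1)$, computes an $\varepsilon$-approximation of $Z_Y$. It makes at most*

$$K=f(|Q|+k)\cdot\rho^3\,\varepsilon^{-2}\,(\log n)^{O(k)}$$

*entailment checks for $Q$, each on a subset of $\mathcal A$ or on an ABox with at most $k$ assertions. Apart from these checks, it takes time $\tilde O(Kn+f(|Q|+k)\,n^\tau)$.*

A natural first attempt is to sample homomorphisms and keep those whose image is minimal. This fails even without a TBox.

**Example 4.** Let $q=\exists x_1x_2x_3x_4.\ r(x_1,x_2)\wedge r(x_2,x_3)\wedge r(x_3,x_4)$, and let $\mathcal A$ consist of $r(o,o)$ and the assertions $r(a_i,o)$ and $r(o,b_i)$ for $1\le i\le m$. There are $(m+1)^2$ homomorphisms, and every assertion is used by one of them. The only minimal support is $\{r(o,o)\}$.

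The proof has three steps. First, entailment checks can tell whether some *minimal* support meets prescribed sets of assertions, although they give no upper bound on its size. Second, this lets us count the $j$-element *subsets* of minimal supports. A support has at most $2^k$ subsets, so little is lost by counting these, and the supports of size $j$ are recovered as a difference of two such counts. Third, numerous large supports of low weight could drown this difference in approximation error. A random labelling removes most of them, and condition (1) ensures that it removes enough.

### 4.2 Minimal Supports Meeting Prescribed Sets

An entailment check tells us whether a witness lies *inside* a given set. For general witness problems, it can be much harder to decide whether a witness *contains* given elements (Meeks 2019). Property (P2) closes this gap.

Let $C$ be the set of individuals of $Q$, and let $\Gamma$ be a set of $2k$ further individuals. A *template* is a minimal support whose individuals lie in $\Gamma\cup C$. By (P1), we can list all templates with $f(|Q|+k)$ checks on ABoxes of at most $k$ assertions. By (P2), a renaming that is injective on an ABox and fixes $C$ preserves minimal supports in both directions. So the list also tells us whether any given set of at most $k$ assertions is a minimal support.

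**Lemma 5.** *Given $\mathcal B\subseteq\mathcal A$, disjoint sets $X_1,\dots,X_j\subseteq\mathcal B$ and an integer $s$, one can decide whether some $S\in\mathsf{MS}_Q(\mathcal B)$ with $|S|\ge s$ meets every $X_i$. This takes $f(|Q|+k)\log n$ entailment checks and additional time $f(|Q|+k)\,\tilde O(n)$, and is deterministic.*

*Proof.* Take a family $\mathcal H$ of maps from the individuals of $\mathcal A$ outside $C$ to $\Gamma$, such that every set of at most $2k$ of them is mapped injectively by some member. Such a family of size $2^{O(k)}\log n$ can be built in time $2^{O(k)}n\log n$ (Naor, Schulman, and Srinivasan 1995). Extend each map by the identity on $C$.

For every $h\in\mathcal H$, every template $M$ with $|M|\ge s$, and every sequence of distinct assertions $e_1,\dots,e_j\in M$, form

$$\mathcal B'=\{\beta\in\mathcal B\mid h(\beta)\in M,\text{ and }\beta\in X_i\text{ whenever }h(\beta)=e_i\}.$$

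Accept if some $\mathcal B'$ entails $Q$. The bounds on the cost are immediate.

Suppose that $\mathcal B'\models Q$, and take any minimal support $S\subseteq\mathcal B'$. Then $h(S)\subseteq M$, and $h(S)\models Q$ by (P2). As $M$ is minimal, $h(S)=M$. Hence $|S|\ge|M|\ge s$. Moreover, $S$ contains a preimage of each $e_i$, and this preimage lies in $X_i$.

Conversely, let $S$ be as in the statement, and pick $\beta_i\in S\cap X_i$. The $\beta_i$ are distinct. By (P1), some $h\in\mathcal H$ is injective on the individuals of $S$, so $M=h(S)$ is a template of size $|S|$. Put $e_i=h(\beta_i)$. The only assertion of $S$ mapped to $e_i$ is $\beta_i$. Therefore $S\subseteq\mathcal B'$, and $\mathcal B'\models Q$. ∎

### 4.3 Counting Through Faces

Let $N_j$ be the number of supports in $\mathsf{MS}_Q(\mathcal A)$ that have size $j$ and meet $Y$. Thus $Z_Y=\sum_{j\le k}w_jN_j$.

Fix $j$ with $\tau<j\le k$, and put $b=\lceil\rho^{1/j}\rceil$. Give each assertion $\beta\in\mathcal A$ an independent, uniformly random label $\lambda(\beta)\in\{1,\dots,jb\}$. Sparsifying by random labels is a familiar device in subgraph counting (Pagh and Tsourakakis 2012). Here it serves to discount supports according to their size.

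A *face* of $S\in\mathsf{MS}_Q(\mathcal A)$ is a set $F\subseteq S$ such that

$$|F|=j,\qquad F\cap Y\ne\emptyset,\qquad\lambda(S)\subseteq\lambda(F).$$

We define two $j$-uniform hypergraphs with vertex set $\mathcal A$. The edges of $H_j$ are the faces of minimal supports. The edges of $H_j^+$ are the faces of minimal supports of size greater than $j$.

**Lemma 6.** *For every labelling, $N_j=e(H_j)-e(H_j^+)$.*

*Proof.* Every edge of $H_j^+$ is an edge of $H_j$. Any other edge of $H_j$ is a face of a minimal support of size $j$, so it equals that support and meets $Y$. Conversely, a minimal support of size $j$ that meets $Y$ is a face of itself. It is not an edge of $H_j^+$, since no minimal support properly contains another. ∎

**Lemma 7.** *A colourful oracle for $H_j$ or $H_j^+$ can be implemented with at most $j(2j)^j\rho$ applications of Lemma 5.*

*Proof.* Let $X_1,\dots,X_j$ be given. Go through all indices $i_0\le j$ and all tuples of labels $(\ell_1,\dots,\ell_j)$. Put

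$$\mathcal B=\lambda^{-1}(\{\ell_1,\dots,\ell_j\}),\qquad X_i'=X_i\cap\lambda^{-1}(\ell_i),$$

and further intersect $X'_{i_0}$ with $Y$. Apply Lemma 5 to $\mathcal B$ and the $X_i'$, with $s=j$ for $H_j$ and $s=j+1$ for $H_j^+$. Accept if some application does.

Suppose that a support $S\subseteq\mathcal B$ meets every $X_i'$. Choosing one assertion from each $S\cap X_i'$ gives a set that meets $Y$ and carries all the labels $\ell_i$. It is therefore a face of $S$, with one element in each $X_i$.

Conversely, let $\{\beta_1,\dots,\beta_j\}$ be a face of a support of size at least $s$, with $\beta_i\in X_i$. It is detected when $\ell_i=\lambda(\beta_i)$ for all $i$ and $\beta_{i_0}\in Y$.

There are $j(jb)^j$ applications, and $b\le2\rho^{1/j}$. ∎

The next lemma is the only place where the doubling condition is used.

**Lemma 8.** $\ w_j\cdot\mathbb E[e(H_j)]\le2^k\rho\,Z_Y$.

*Proof.* Only supports that meet $Y$ and have size $j'\ge j$ can have faces. Let $S$ be such a support, and let $F$ be one of its at most $2^k$ subsets of size $j$. For $F$ to be a face, each of the $j'-j$ other assertions must receive one of the at most $j$ labels of $F$. This has probability at most

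$$b^{-(j'-j)}\le\rho^{\,1-j'/j}.$$

On the other hand, we can go from $j$ to $j'$ in $\lceil\log(j'/j)\rceil\le j'/j$ steps, each of which at most doubles the size. Applying (1) at each step gives $w_j\le\rho^{\,j'/j}w_{j'}$.

Hence $S$ contributes at most $2^k\rho\,w_{j'}$ to the left-hand side. Summing over $S$ proves the claim. ∎

### 4.4 Putting Everything Together

*Proof of Theorem 3.* List the templates. For $j\le\min(\tau,k)$, compute $N_j$ exactly by comparing every $j$-element subset of $\mathcal A$ with the list. This needs no further entailment checks.

For each $j$ with $\tau<j\le k$, draw a labelling. Estimate $e(H_j)$ and $e(H_j^+)$ by Theorem 1 and Lemma 7, with

$$\eta=\frac{\varepsilon}{20\,k\,2^k\rho},\qquad\delta=\frac1{20k}.$$

Let $\hat N_j$ be the difference of the two estimates, and put $\hat N_j=N_j$ for $j\le\tau$. Output $\sum_jw_j\hat N_j$.

By Lemma 8 and Markov's inequality, with probability at least $9/10$ we have

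$$\sum_{j>\tau}w_j\,e(H_j)\le10\,k\,2^k\rho\,Z_Y.$$

If $Z_Y=0$, this holds for every labelling. For any fixed labellings, the at most $2k$ estimates are all accurate with probability at least $9/10$. When both events occur, Lemma 6 and the inequality $e(H_j^+)\le e(H_j)$ bound the error by

$$\sum_{j>\tau}w_j\cdot2\eta\,e(H_j)\le\varepsilon Z_Y.$$

Theorem 1 makes $f(k)\rho^2\varepsilon^{-2}(\log n)^{O(k)}$ oracle calls in total. By Lemmas 5 and 7, each call costs $f(|Q|+k)\,\rho\log n$ entailment checks and near-linear work per check. This gives the stated bounds. ∎

### 4.5 Consequences for Size-Only Weights

**Corollary 9.** *Let $w$ be size-only and $Q=(\mathcal T,q)\in(\text{DL-Lite}_{\mathcal R},\mathsf{UCQ})$. Put $K=f(|Q|)\,\varepsilon^{-2}(\log n)^{O(|q|)}$. The score of an assertion can be $\varepsilon$-approximated in time $\tilde O(Kn)$ if $q$ is acyclic, and in time $\tilde O(Kn^{t+1})$ if $q$ has treewidth at most $t$.*

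*Proof.* It suffices to bound the cost of one entailment check, which is standard. First test consistency, in time $f(|Q|)\tilde O(n)$. Then build the canonical model down to depth $2|\mathcal T|+|q|$. This part has size $f(|Q|)\,n$, and it satisfies $q$ if the whole model does. Indeed, the subtree below an anonymous element depends only on the role that created it, and each such role already appears at depth at most $2|\mathcal T|$. Finally, evaluate $q$ by the algorithm of Yannakakis (1981), or by dynamic programming over a tree decomposition. ∎

Treewidth is only a sufficient condition. The exact frontier is that of query answering, whose parameterized complexity was studied by Barceló et al. (2019).

**Corollary 10.** *Let $w$ be size-only. Let $\mathcal C$ be a class of OMQs in which each $Q$ is $k$-rewritable for some $k$ computable from $Q$, for example any subclass of $(\text{DL-Lite}_{\mathcal R},\mathsf{UCQ})$. Then the scores for $\mathcal C$ have an FPTRAS if and only if $\mathcal A\models Q$ can be decided for $Q\in\mathcal C$ in bounded-error randomised time $f(|Q|)\,n^{O(1)}$.*

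*Proof.* Given an evaluation algorithm, reduce its error to $1/(10K)$ by repetition and apply Theorem 3. The proof of that theorem gives success probability $4/5$, which absorbs this error. Also, $(\log n)^{O(k)}\le f(k)\,n$.

Conversely, $\mathcal A\models Q$ holds exactly when some assertion has a non-zero score. An FPTRAS decides this after amplification. ∎

Since Theorem 3 allows any set $Y$, the most important assertions can be found without scoring each assertion separately.

**Corollary 11.** *Let $Q$ be $k$-rewritable, $\mathcal A\models Q$ and $\theta\in(0,1)$. With $O(k\theta^{-1}\log^2n)$ runs of the algorithm of Theorem 3 for $\varepsilon=1/3$, one can compute a set of assertions that, with probability at least $2/3$, contains all those of score at least $\theta Z_{\mathcal A}$ and none of score below $\theta Z_{\mathcal A}/4$.*

*Proof.* Place the assertions at the leaves of a balanced binary tree, and identify each node with the set of its leaves. Estimate each $Z_Y$ when it is needed by the median $\hat Z_Y$ of $O(\log n)$ runs, so that all estimates are accurate with probability at least $2/3$. Starting at the root, keep a node $Y$ and examine its children if $\hat Z_Y\ge\theta\hat Z_{\mathcal A}/2$. Output the leaves that are kept.

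Every node with $Z_Y\ge\theta Z_{\mathcal A}$ is kept, as are its ancestors. Every kept node has $Z_Y\ge\theta Z_{\mathcal A}/4$. By (P1), the values $Z_Y$ on one level sum to at most $kZ_{\mathcal A}$. So at most $4k/\theta$ nodes are kept on each level. ∎

## 5 The Tractability Frontier for Weight Functions

### 5.1 A Dichotomy

We now show that the doubling condition is also necessary. In this section the OMQ is fixed, so the constants in $O(\cdot)$ may depend on it. What matters is whether the exponent does.

**Theorem 12.** *Let $w$ be a non-increasing, regular weight function.*

1. *Suppose that $d_j(w)\le d<\infty$ for all $j>\tau$, where $\tau\ge1$, and let $c>\max(\tau,1+3d)$. For every DL-Lite$_{\mathcal R}$ OMQ with an acyclic UCQ and every fixed $\varepsilon$, scores can be $\varepsilon$-approximated in time $O(n^c)$. In particular, such a $c$ exists whenever $d(w)<\infty$.*
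2. *Suppose that $d(w)=\infty$ and that the clique hypothesis holds. For every $c$ there is a tree-shaped CQ, with empty TBox, whose scores cannot be $\frac13$-approximated in time $O(n^c)$.*
3. *Under Gap-ETH there is a constant $c_0>0$, independent of $w$, with the following property. Whenever $1/c_0\le d<d(w)$, there is a tree-shaped CQ, with empty TBox, whose scores cannot be $\frac13$-approximated in time $O(n^{c_0d})$.*

Items 1 and 2 form the dichotomy. For $w(j,n)=j^{-s\lceil\log n\rceil}$, items 1 and 3 show that the best exponent valid for all acyclic queries is $\Theta(s)$ as $s$ grows.

### 5.2 Encoding Disagreement in the Size of a Support

Fix $T\ge2$ and put $P=\binom T2$. An *agreement instance* consists of disjoint non-empty lists $L_1,\dots,L_T$, of total size $N$, and of a map $\pi_{ab}$ on $L_a$ for all $a\ne b$. The values of these maps are names distinct from the list elements.

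A *selection* $\vec v$ picks one $v_a$ from each $L_a$. It *violates* the pair $\{a,b\}$ if $\pi_{ab}(v_a)\ne\pi_{ba}(v_b)$, and $\operatorname{viol}(\vec v)$ is the number of pairs it violates. For $\gamma\in(0,1]$, the problem *$(T,\gamma)$-Agreement* asks us to distinguish two cases. In a positive instance, some selection violates no pair. In a negative instance, every selection violates at least $\gamma P$ pairs.

For $g,u\ge1$, the table defines a tree-shaped Boolean CQ $q_{g,u}$ and an ABox, where $o$ is a fresh individual.

| Atoms of $q_{g,u}$ | Assertions | Range |
|---|---|---|
| $F_i(z)$ | $F_i(o)$ | $i\le u$ |
| $r_a(z,x_a)$ | $r_a(o,v)$ | $a\le T$, $v\in L_a$ |
| $e_{ab}(x_a,y_{ab})$ | $e_{ab}(v,\pi_{ab}(v))$ | $a\ne b$, $v\in L_a$ |
| $G_{\{a,b\},i}(y_{ab})$ | $G_{\{a,b\},i}(\pi_{ab}(v))$ | $a\ne b$, $v\in L_a$, $i\le g$ |

The only self-joins are on the predicates $G_{\{a,b\},i}$, each of which occurs on both $y_{ab}$ and $y_{ba}$. The ABox has at most $u+T(g+1)N$ assertions. We may pad it with assertions $F_1(o')$ on fresh individuals $o'$. Put $\alpha=F_1(o)$.

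**Lemma 13.** *The minimal supports of $q_{g,u}$ in this ABox correspond bijectively to the selections. All of them contain $\alpha$, and the support corresponding to $\vec v$ has size*

$$u+T^2+gP+g\cdot\operatorname{viol}(\vec v).$$

*Proof.* A homomorphism must send $z$ to $o$ and each $x_a$ to some $v_a\in L_a$. It must then send $y_{ab}$ to $\pi_{ab}(v_a)$. Conversely, every selection defines a homomorphism in this way.

The image contains exactly one $r_a$-assertion for each $a$, and these determine the selection. Distinct images are therefore incomparable, so the images are precisely the minimal supports.

The first three rows of the table contribute $u+T+T(T-1)=u+T^2$ assertions. In the last row, a pair $\{a,b\}$ contributes $2g$ assertions if it is violated and $g$ otherwise. ∎

**Lemma 14.** *Let $w$ be non-increasing and regular, and put $R=\lceil4/\gamma\rceil$. Suppose that $d_j(w)>R(T+1)$ for some $j\ge4T^2$. If the scores of every tree-shaped CQ can be $\frac13$-approximated in time $O(n^c)$, where $c\ge1$, then $(T,\gamma)$-Agreement can be solved in randomised time $\tilde O(N^c)$.*

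*Proof.* Put $g=\lfloor j/(2P)\rfloor$. Then $g\ge1$ and $j/4\le gP\le j/2$. Let $D=\lceil\gamma gP\rceil$, and let $s_i=j+iD$ for $0\le i\le R$. Since $D\ge\gamma j/4$, we have $s_R\ge2j$. Finally, put $u_i=s_i-T^2-gP$, which is at least $1$. We use only the $R$ fixed queries $q_{g,u_i}$ with $i<R$.

Given an instance, let $n=s_R+T(g+1)N$. For all sufficiently large $N$,

$$\prod_{i<R}\frac{w(s_i,n)}{w(s_{i+1},n)}\ \ge\ \frac{w(j,n)}{w(2j,n)}\ \ge\ n^{R(T+1)}.$$

Smaller instances are solved by brute force. Otherwise, we compute an index $i<R$ with

$$w(s_i,n)\ \ge\ n^{T+1}w(s_{i+1},n)\ \ge\ 3N^T\,w(s_{i+1},n).$$

Build the ABox for $q_{g,u_i}$ and pad it to exactly $n$ assertions.

For a positive instance, Lemma 13 gives a minimal support of size $s_i$. The score of $\alpha$ is then at least $w(s_i,n)$.

For a negative instance, every selection has $g\cdot\operatorname{viol}(\vec v)\ge D$. So each of the at most $N^T$ minimal supports has size at least $s_{i+1}$, and the score is at most $w(s_i,n)/3$.

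Comparing a $\frac13$-approximation with $w(s_i,n)/2$ distinguishes the two cases. As $n=O(N)$, the time bound follows. ∎

### 5.3 Proof of the Dichotomy

It remains to show that agreement problems are hard. Both reductions are standard. The second groups clauses, as in (Chalermsook et al. 2017; Dinur and Manurangsi 2018).

**Lemma 15.**

1. *For fixed $t\ge3$ and $T=\binom t2$, the $t$-clique problem on $\nu$ vertices reduces in time $\tilde O(\nu^2)$ to $(T,1/P)$-Agreement with $N=O(\nu^2)$.*
2. *Let $\gamma=\gamma_0/(4\Delta)$. For every fixed $T\ge2$, the problem in Gap-ETH reduces to $(T,\gamma)$-Agreement with $N\le T\,2^{6m/T}$. The reduction is randomised, has error $o(1)$, and takes time $2^{6m/T}m^{O(1)}$.*

*Proof.* In both reductions, an empty list means that the answer is negative.

(1) Index the lists by the two-element subsets $a$ of $\{1,\dots,t\}$. Let $L_a$ contain the maps from $a$ onto an edge of the graph, and let $\pi_{ab}$ restrict a map to $a\cap b$. A selection violates no pair exactly when its members are restrictions of a single map on $\{1,\dots,t\}$. Such a map enumerates a $t$-clique.

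(2) Call two clauses *adjacent* if they share a variable. There are at most $3\Delta m/2$ adjacent pairs. Assign the clauses independently and uniformly to $T$ groups.

For two given groups, the number of adjacent pairs between them has expectation at most $3\Delta m/T^2$. Its variance is $O(m)$, because each adjacent pair shares a clause with only $O(\Delta)$ others. By Chebyshev's inequality, with probability $1-o(1)$ there are at most $4\Delta m/T^2$ adjacent pairs between any two groups, and every group has at most $2m/T$ clauses. Abort if this fails.

Let $L_a$ contain the assignments to the variables of group $a$ that satisfy all its clauses. There are at most $2^{6m/T}$ of them. Let $\pi_{ab}$ restrict an assignment to the variables shared with group $b$. A satisfying assignment of the formula gives a selection that violates no pair.

Conversely, take a selection $\vec v$, and give each variable the value it has in the first group where it occurs. A clause of group $a$ that is falsified must contain a variable on which $v_a$ disagrees with some $v_b$. It is then adjacent to a clause of group $b$, and $\{a,b\}$ is violated. The number of falsified clauses is thus at most

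$$2\operatorname{viol}(\vec v)\cdot\frac{4\Delta m}{T^2}\ \le\ \frac{4\Delta m}{P}\operatorname{viol}(\vec v).$$

If every assignment falsifies at least $\gamma_0m$ clauses, then $\operatorname{viol}(\vec v)\ge\gamma P$. ∎

*Proof of Theorem 12.* (1) Since $w$ is non-increasing, the ratios in (1) satisfy $w_j/w_{j'}\le w(j,n)/w(2j,n)$. For a fixed OMQ, only finitely many $j$ are involved, so $\rho\le n^{d+o(1)}$. Each entailment check takes time $\tilde O(n)$, as in Corollary 9. Theorem 3 therefore gives time $n^{\max(\tau,\,1+3d)+o(1)}$.

(2) Suppose that some $c\ge1$ works for all tree-shaped CQs. Since $d(w)=\infty$, Lemma 14 applies for all $T$ and $\gamma$. By Lemma 15(1), the $t$-clique problem can then be solved in time $\tilde O(\nu^{2c})$ for every $t$. This contradicts the clique hypothesis.

(3) Take $\gamma$ from Lemma 15(2), and put $R=\lceil4/\gamma\rceil$ and $c_0=\kappa/(24R)$. Let $1/c_0\le d<d(w)$, and put $T=\lfloor d/R\rfloor-1$. Since $d\ge4R$, we have $T\ge d/(2R)\ge2$ and $R(T+1)\le d$. Since $d<d(w)$, some $j\ge4T^2$ has $d_j(w)>d$.

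If the exponent $c_0d\ge1$ worked for all tree-shaped CQs, Lemmas 14 and 15(2) would solve the problem in Gap-ETH in time

$$2^{6c_0dm/T}\,m^{O(1)}\ \le\ 2^{12Rc_0m}\,m^{O(1)}\ =\ 2^{\kappa m/2}\,m^{O(1)},$$

a contradiction. ∎

The lower bounds also hold for self-join free tree-shaped CQs with a DL-Lite TBox. Replace each atom $G_{\{a,b\},i}(y_{ab})$ by $G_{a,b,i}(y_{ab})$, and add the inclusion $G_{\{a,b\},i}\sqsubseteq G_{a,b,i}$. The minimal supports in our ABoxes do not change.

## 6 Digression: Exact Scores and Functional Roles

The construction of Section 5.2 also shows that two restrictions in Theorem 3 are needed. The first is the restriction to approximation.

**Proposition 16.** *Under the clique hypothesis, there is no $c$ such that the MS-Shapley scores of every tree-shaped CQ can be computed exactly in time $O(n^c)$.*

*Proof.* Let $m_p$ be the number of selections that violate exactly $p$ pairs. By Lemma 13, the score of $\alpha$ for $q_{1,u}$ is

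$$\sum_{p=0}^P\frac{m_p}{u+T^2+P+p}.$$

The values $u=1,\dots,P+1$ give a linear system with a Cauchy matrix, which is invertible. Solving it yields $m_0$ and hence decides $(T,1/P)$-Agreement. Now apply Lemma 15(1). ∎

The second restriction is the absence of inequalities. Polynomial data complexity holds for all $\mathsf{UCQ}^{\neq}$-rewritable OMQs (Bienvenu, Figueira, and Lafourcade 2025b), which include those of DL-Lite$_{\mathcal F}$ under unique names. On consistent ABoxes, functionality axioms do not affect the answers to UCQs in this logic (Calvanese et al. 2007). They can then be dropped, and Theorem 3 applies. On arbitrary ABoxes the situation is different.

**Proposition 17.** *Consider the OMQs formed by functionality axioms and a tree-shaped CQ. Each can be evaluated in time $\tilde O(n)$. Under the clique hypothesis, however, there is no $c$ such that, for each of them, one can decide in randomised time $O(n^c)$ whether an assertion of a possibly inconsistent ABox has a non-zero score.*

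*Proof.* An ABox entails such an OMQ exactly when it violates a functionality axiom or contains an image of the CQ. Both conditions can be tested in time $\tilde O(n)$.

For the lower bound, start from $q_{1,1}$. Replace each atom $G_{\{a,b\},1}(y_{ab})$ by $p_{\{a,b\}}(z_{ab},y_{ab})$, where $z_{ab}$ is a fresh variable. Replace each assertion $G_{\{a,b\},1}(v)$ by $p_{\{a,b\}}(o,v)$, and declare all roles $p_{\{a,b\}}$ functional. The query is still tree-shaped, and its homomorphisms still correspond to selections.

Two assertions that violate functionality form a support without $\alpha$. A minimal support containing $\alpha$ must therefore be consistent, so it is the image of a selection that violates no pair. Conversely, the image of such a selection is consistent and contains no other image, so it is a minimal support. Thus $\alpha$ has a non-zero score exactly for the positive instances of $(T,1/P)$-Agreement. Now apply Lemma 15(1). ∎

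## 7 Conclusion and Future Work

For UCQ-rewritable OMQs and size-only weights, approximating the responsibility of an assertion costs only a polylogarithmic number of entailment checks, however the query atoms interact. For regular non-increasing weights and acyclic queries, the tractability frontier under the clique hypothesis is the doubling condition $d(w)<\infty$.

Several questions remain open. Our algorithm treats one assertion at a time, so approximating all $n$ scores of an acyclic query takes near-quadratic time, and we do not know whether near-linear time is possible. The dependence on the OMQ is exponential and has not been optimised, which matters for practical use. Finally, we have not determined the constant in the exponent $\Theta(s)$ given by Theorem 12.

## References

Alon, N.; Yuster, R.; and Zwick, U. 1995. Color-coding. *J. ACM* 42(4).

Arenas, M.; Croquevielle, L. A.; Jayaram, R.; and Riveros, C. 2021. When is approximate counting for conjunctive queries tractable? In *STOC*.

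Barceló, P.; Feier, C.; Lutz, C.; and Pieris, A. 2019. When is ontology-mediated querying efficient? In *LICS*.

Bienvenu, M.; Figueira, D.; and Lafourcade, P. 2025a. Shapley revisited: Tractable responsibility measures for query answers. In *PODS*. arXiv:2503.22358.

Bienvenu, M.; Figueira, D.; and Lafourcade, P. 2025b. Tractable responsibility measures for ontology-mediated query answering. In *KR*. arXiv:2507.23191.

Bienvenu, M.; Figueira, D.; and Lafourcade, P. 2026. How hard is it to decide if a fact is relevant to a query? In *KR*. arXiv:2604.22422.

Calvanese, D.; De Giacomo, G.; Lembo, D.; Lenzerini, M.; and Rosati, R. 2007. Tractable reasoning and efficient query answering in description logics: The DL-Lite family. *J. Autom. Reasoning* 39(3).

Chalermsook, P.; Cygan, M.; Kortsarz, G.; Laekhanukit, B.; Manurangsi, P.; Nanongkai, D.; and Trevisan, L. 2017. From Gap-ETH to FPT-inapproximability: Clique, dominating set, and more. In *FOCS*.

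Chen, J.; Huang, X.; Kanj, I. A.; and Xia, G. 2006. Strong computational lower bounds via parameterized complexity. *J. Comput. Syst. Sci.* 72(8).

Dell, H.; Lapinskas, J.; and Meeks, K. 2022. Approximately counting and sampling small witnesses using a colorful decision oracle. *SIAM J. Comput.* 51(4).

Dinur, I. 2016. Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. ECCC TR16-128.

Dinur, I., and Manurangsi, P. 2018. ETH-hardness of approximating 2-CSPs and directed Steiner network. In *ITCS*.

Focke, J.; Goldberg, L. A.; Roth, M.; and Živný, S. 2022. Approximately counting answers to conjunctive queries with disequalities and negations. In *PODS*. arXiv:2103.12468.

Livshits, E.; Bertossi, L.; Kimelfeld, B.; and Sebag, M. 2021. The Shapley value of tuples in query answering. *Log. Methods Comput. Sci.* 17(3).

Manurangsi, P., and Raghavendra, P. 2017. A birthday repetition theorem and complexity of approximating dense CSPs. In *ICALP*.

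Meeks, K. 2019. Randomised enumeration of small witnesses using a decision oracle. *Algorithmica* 81(2). arXiv:1509.05572.

Naor, M.; Schulman, L. J.; and Srinivasan, A. 1995. Splitters and near-optimal derandomization. In *FOCS*.

Pagh, R., and Tsourakakis, C. E. 2012. Colorful triangle counting and a MapReduce implementation. *Inf. Process. Lett.* 112(7).

Papadimitriou, C. H., and Yannakakis, M. 1991. Optimization, approximation, and complexity classes. *J. Comput. Syst. Sci.* 43(3).

Yannakakis, M. 1981. Algorithms for acyclic database schemes. In *VLDB*.
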